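\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\sfN}{\mathsf{N}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}~}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sharp Noise Thresholds for Generative Flows]{Sharp Noise Thresholds for Generative Flows on Non-Gaussian Multiscale Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setcounter{tocdepth}{1}

\begin{abstract}
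A generative flow for a random field should keep a regular drift as the grid is refined. Chen and Vanden-Eijnden proved that the sampling ODE is well posed in function space, short of the terminal time, for Gaussian targets no rougher than the noise and for targets bounded in the Cameron--Martin norm. We replace these two cases by one condition on posterior covariances and reach the terminal time. We then find exactly how rough the noise must be for the invariant measures of the stochastic Allen--Cahn equation (the $\Phi^4_d$ measures) on the torus in dimension $d\le3$, at every coupling and mass. A Mat\'ern noise with spectrum of order $|k|^{-2s_0}$ and a suitable length scale gives a drift that is Lipschitz uniformly in the resolution if and only if $s_0\le1$ and $s_0<2-d/2$. The second condition has no Gaussian counterpart, and it excludes matched-spectrum noise for $d=2,3$. Under the two conditions the continuum flow is well posed, it is Lipschitz along the Cameron--Martin space, and the best schedule attains the logarithmic drift Lipschitz constant of the Gaussian theory up to an additive constant. With matched noise in $d=3$, every scalar schedule has a Lipschitz constant at least proportional to the resolution.
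\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
Flow matching and stochastic interpolants \cite{ABV,Lipman,Liu} turn Gaussian noise into data by integrating an ODE. For data that discretize a field, one has to choose the covariance of the noise and the interpolation schedule. Chen and Vanden-Eijnden \cite{CVE} studied both choices through the Lipschitz constant of the drift. They proved that the ODE is well posed in function space on $[0,1-\delta]$ in two cases \cite[Proposition~3.5]{CVE}:
\begin{itemize}
\item[(a)] the target is Gaussian, its covariance $C_1$ commutes with the noise covariance $C_0$, and $C_1C_0^{-1}$ is bounded;
\item[(b)] the target is supported in a ball of the Cameron--Martin space of the noise.
\end{itemize}
For Gaussian targets they also gave a schedule with drift Lipschitz constant $\frac12|\log\lambda^\star|$, where $\lambda^\star$ is the least eigenvalue of $C_1C_0^{-1}$ \cite[Proposition~5.1]{CVE}.

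Neither case covers the stochastic Allen--Cahn measure that they test numerically. Their experiments also show that noise matched to the data spectrum works for one non-Gaussian target and fails for another. This raises the question of whether the rule in (a), that the noise be at least as rough as the data, remains the right one for interacting fields. We answer it for the Allen--Cahn family. The rule is exact in dimension one and insufficient in dimensions two and three.

\subsection{This work}
The paper has three results.
\begin{itemize}
\item \textbf{Well-posedness up to the terminal time} (Section~\ref{sec-general}): If the noise covariance dominates the posterior covariances of the truncated data, the ODE has a unique flow on $[0,1]$, in the sense of Theorem~\ref{thm-wp}. This flow is the limit of the truncated samplers. The hypothesis contains (a) and (b), and it does not place the data in the Cameron--Martin space.
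\item \textbf{The sharp roughness threshold} (Section~\ref{sec-noise}): The Allen--Cahn spectrum decays like $|k|^{-2}$. A Mat\'ern noise with decay $|k|^{-2s_0}$ can give a resolution-independent Lipschitz drift exactly when
\[
s_0\le1\quad(d=1),\qquad s_0<1\quad(d=2),\qquad s_0<\tfrac12\quad(d=3).
\]
Throughout this range the well-posedness theorem applies to the continuum measure. This includes $\Phi^4_3$, which lives on distributions and is singular with respect to the free field \cite{BG}.
\item \textbf{Optimal schedules} (Section~\ref{sec-schedule}): In the same range, the least drift Lipschitz constant that achieves relative spectral accuracy $\varepsilon$ at every wavenumber is $\frac12\log\frac1{\varepsilon\lambda^\star}+O(1)$. For fixed $\varepsilon$ this is $O(\log N)$ on a grid of side $N$. With matched noise in $d=3$ it is at least $cN$.
\end{itemize}

\subsection{Related work}

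\subsubsection{Generative models in function space}
Case (b) goes back to Pidstrigach et al.\ \cite{Pid}, who treat the reverse SDE and also allow densities with a Lipschitz log-gradient relative to a Gaussian. The Hilbert-space interpolants of \cite{Yu} take the data in the Cameron--Martin space. The ODE theories of \cite{Kerrigan,Shikhman,ZS} assume regularity of the drift or unique solvability in order to obtain a flow. Flows of rough vector fields are studied on Wiener space in \cite{AF}, and for Euclidean probability flows in \cite{Cont}. Our well-posedness proof combines the superposition principle \cite{AT}, which \cite{CVE} also uses, with the classical duality between an ODE and its transport equation.

\subsubsection{Drift regularity and schedules}
Lipschitz-guided schedules are developed in \cite{CVX}. St\'ephanovitch \cite{Steph} proves sharp Lipschitz bounds under weak log-concavity. Becker et al.\ \cite{Becker} design optimal schedules for Gaussian targets and analyze them for strongly log-concave ones. For $d=2,3$ the negative curvature of the Allen--Cahn potential diverges with the resolution, so these assumptions do not hold uniformly.

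\subsubsection{Covariance bounds for $\Phi^4$ measures}
The closest work in method is that of Bauerschmidt and Dagallier \cite{BD}. They combine the inequality of Ding, Song and Sun \cite{DSS} with the skeleton inequalities of Brydges, Fr\"ohlich and Sokal \cite{BFS1,BFS2} to bound tilted covariances on $L^2$. The white-noise case $s_0=0$ of our lattice estimate \eqref{eq-main} is essentially theirs. That such bounds yield Lipschitz transport maps is an idea of Kim and Milman \cite{KM}, applied to lattice field theories by Shenfeld \cite{Shenfeld}; see also \cite{BBD}. Kunick and Tsatsoulis \cite{KT} prove a Poincar\'e inequality with an almost optimal negative Sobolev norm for $\Phi^4_2$ at large mass.

Colored noise requires two further arguments. We need cancellation against oscillating test functions, which a pointwise covariance bound does not supply. We obtain it from a resolvent inequality valid in every external field (Lemma~\ref{lem-res}), in the spirit of Simon's inequality \cite{Simon}. We also need to control a nonlocal $\Phi^4$ model at arbitrary mass (Lemma~\ref{lem-moderate}).

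\section{Preliminaries and a Motivating Example}

\subsection{Stochastic interpolants in function space}\label{sec-setup}
Let $H$ be a separable Hilbert space and $C_0$ an injective trace-class covariance with orthonormal eigenbasis $(e_j)$. Its Cameron--Martin space is $V=C_0^{1/2}H$, with $\|v\|_V=\|C_0^{-1/2}v\|_H$. Take independent $z\sim\sfN(0,C_0)$ and $x_1\sim\mu^*$ with $\bE\|x_1\|_H^2<\infty$. A schedule is a pair $\alpha,\beta\in C^1([0,1])$ with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$ and $\dot\alpha<0<\dot\beta$. Put $I_t=\alpha_tz+\beta_tx_1$ and $\mu_t=\Law(I_t)$. The sampling ODE is
\begin{equation}\label{eq-ode}
\dot X_t=b_t(X_t),\qquad b_t(x)=\bE[\dot I_t\mid I_t=x].
\end{equation}
A solution is an absolutely continuous curve in $H$ satisfying \eqref{eq-ode} for a.e.\ $t$.

Write $r_t=\beta_t/\alpha_t$, and let $\sigma_t=r_t^2$ be the signal-to-noise ratio. In terms of the denoiser $m_r(y)=\bE[x_1\mid z+rx_1=y]$ we have $b_t(x)=\frac{\dot\alpha_t}{\alpha_t}x+\alpha_t\dot r_t\,m_{r_t}(x/\alpha_t)$. Thus $Y_{r_t}=X_t/\alpha_t$ solves
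\begin{equation}\label{eq-Y}
\rd Y_r/\rd r=m_r(Y_r).
\end{equation}
In finite dimension, the posterior law of $x_1$ given $I_t=x$ is proportional to
\[
\exp\big(-\tfrac{\sigma_t}2\|y\|_V^2+\tfrac{r_t}{\alpha_t}\langle x,y\rangle_V\big)\,\mu^*(\rd y).
\]
If $A$ is its covariance, differentiation gives
\begin{equation}\label{eq-jac}
\nabla b_t(x)=\frac{\dot\alpha_t}{\alpha_t}+\frac{\dot\sigma_t}2AC_0^{-1},\qquad 0<t<1.
\end{equation}
This operator is self-adjoint on $V$. We write $\Lip_V$ for Lipschitz constants in the norm of $V$, and $\preceq$ for the order of quadratic forms.

\subsection{Allen--Cahn targets and Mat\'ern noise}\label{sec-AC}
Fix $d\in\{1,2,3\}$, a coupling $g>0$ and a mass $\nu\in\bR$. For $N=4,8,16,\dots$ consider the lattice $(N^{-1}\mathbb Z/\mathbb Z)^d$. Integrals, inner products, $L^p$ norms, convolutions and operator kernels refer to its uniform probability measure. Let $\ell=-\Delta_N$. We use the same letter for a function of $\ell$ and for its Fourier symbol, so that
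\[
\ell(k)=4N^2\sum_i\sin^2(\pi k_i/N)\asymp|k|^2,\qquad k\in\mathbb Z^d\cap(-N/2,N/2]^d.
\]
Let $R_u(x)\ge0$ be the convolution kernel of $(\ell+u)^{-1}$. The invariant measure of the lattice stochastic Allen--Cahn equation is
\[
\mu_N^*(\rd\phi)\propto\exp\Big(-\tfrac12\langle\phi,\ell\phi\rangle-\int\big(\tfrac g4\phi^4+\tfrac{\nu+a_N}2\phi^2\big)\Big)\rd\phi .
\]
Here $a_N=0$ for $d=1$. For $d=2,3$ we take the usual counterterm $a_N=-3gR_1(0)+6g^2\int R_1^3$. It is known that, with $\bar\phi=\int\phi$,
\begin{equation}\label{eq-apriori}
\chi_*:=\sup_N\bE_{\mu_N^*}\bar\phi^2<\infty
\end{equation}
for all $g$ and $\nu$; see \cite{GH} and \cite[Section~1]{BD}. For $d=1$ this also follows from Appendix~\ref{app-1d}.

The noise has covariance $C_0=Q^{-1}$, where
\[
Q=(1+\ell/\tau_0^2)^{s_0}=1+q,\qquad s_0\ge0,\quad\tau_0>0.
\]
Thus $\tau_0$ is an inverse length scale, $s_0=0$ is white noise, and $s_0=1$ is matched-spectrum noise. For a symmetric operator $B$ and a field $h$, define
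\[
\rho_{B,h}(\rd\phi)\propto e^{-\frac12\langle\phi,B\phi\rangle+\langle h,\phi\rangle}\mu_N^*(\rd\phi),\qquad A_{B,h}=\Cov(\rho_{B,h}),\qquad S_B=A_{B,0}.
\]
The posteriors at signal-to-noise ratio $\sigma>0$ are exactly the measures $\rho_{\sigma Q,h}$. For translation-invariant $B$ we write $S_B(x)$ for the convolution kernel, $\hat S_B(k)$ for the symbol, and $\chi_B=\hat S_B(0)$. The data covariance is $C_1=S_0$.

To pass to the continuum, map $\phi$ to the trigonometric polynomial with the same Fourier coefficients for $|k|_\infty<N/2$. Since $C_1\preceq\chi_*$ (see \eqref{eq-schur}), these fields have bounded second moments in $H^{-7/4}(\mathbb T^d)$. Their laws are therefore tight in $H=H^{-2}(\mathbb T^d)$. We call any subsequential limit a \emph{continuum Allen--Cahn measure}. The continuum noise is defined with $\ell(k)=4\pi^2|k|^2$, so that $V=H^{s_0}(\mathbb T^d)$. The basis $(e_j)$ is the real trigonometric basis, ordered by $|k|$.

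\subsection{Motivating example: matching the spectrum is not enough}
The infrared bound \eqref{eq-IR} gives $\hat S_0(k)\le1/\ell(k)$ for $k\ne0$. Hence $C_1C_0^{-1}$ is bounded uniformly in $N$ for all $s_0\le1$, and the Gaussian rule allows all these exponents.

The following heuristic explains what the rule misses. The counterterm $a_N$ cancels the effect of the fine-scale variance on the quartic potential. Conditioning on $I_t=0$ replaces $\ell$ by $\ell+\sigma Q$, which removes the variance
\[
\sum_{k\ne0}\Big(\frac1\ell-\frac1{\ell+\sigma Q}\Big)\asymp\sum_{0<|k|\le N}|k|^{2s_0-4}\qquad(\sigma\text{ fixed}).
\]
If this sum diverges, the counterterm is too strong for the posterior. The posterior then splits between two distant wells, and \eqref{eq-jac} becomes large. For a data spectrum $c_1$ and a noise spectrum $c_0$, this suggests adding $\sum_kc_1^2/c_0<\infty$ to the Gaussian condition $\sup_kc_1/c_0<\infty$. Section~\ref{sec-noise} proves this prediction for our family.

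\section{Drift Regularity and Well-Posedness for General Targets}\label{sec-general}

Let $P_n$ be the orthogonal projection onto $H_n=\mathrm{span}(e_1,\dots,e_n)$.

\begin{definition}
For $\sigma>0$, let $\kappa_n(\sigma)$ be the supremum of $\Var\langle v,y\rangle_V$ over $v\in H_n$ with $\|v\|_V=1$ and over the probability measures proportional to
\[
e^{-\frac\sigma2\|y\|_V^2+\langle h,y\rangle_V}\,(P_n)_\#\mu^*(\rd y),\qquad h\in H_n.
\]
The noise \emph{dominates the posteriors} if
\begin{equation}\label{eq-dom}
\limsup_{n\to\infty}\ \sup_{0<\sigma\le\bar\sigma}\kappa_n(\sigma)<\infty\qquad\text{for every }\bar\sigma<\infty.
\end{equation}
\end{definition}

For a Gaussian target with $C_1\preceq KC_0$, conditioning decreases the covariance, so $\kappa_n\le K$. No commutation is needed. If $\|x_1\|_V\le R$ a.s., then $\kappa_n\le R^2$. Thus \eqref{eq-dom} contains both (a) and (b).

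\begin{theorem}[Well-posedness on the closed interval]\label{thm-wp}
Assume \eqref{eq-dom}, and fix any jointly Borel version of $b$. There is a Borel weight $w\colon[0,1]\times H\to[0,\infty]$ with $\int_0^1\!\int w\,\rd\mu_t\,\rd t<\infty$ for which the following holds. Call a solution of \eqref{eq-ode} on $[0,1]$ \emph{tempered} if $\int_0^1w(t,X_t)\,\rd t<\infty$.
\begin{itemize}
\item[(i)] From every $a\in H$ there is at most one tempered solution. From $\sfN(0,C_0)$-a.e.\ $a$ there is exactly one, $X_t(a)$. It is measurable in $a$, and $\Law(X_t(z))=\mu_t$ for all $t\in[0,1]$. In particular $X_1(z)\sim\mu^*$.
\item[(ii)] If $X^n$ is the flow built from the pair $(P_nz,P_nx_1)$, then
\[
\bE\sup_{0\le t\le1}\|X^n_t(P_nz)-X_t(z)\|_H^2\longrightarrow0.
\]
\item[(iii)] For each $v\in V$ and $t<1$, almost surely,
\[
\|X_t(z+v)-X_t(z)\|_V\le\alpha_t\exp\Big(\frac12\int_0^{\sigma_t}\limsup_n\kappa_n(\sigma)\,\rd\sigma\Big)\|v\|_V.
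\]
\end{itemize}
\end{theorem}

Appendix~\ref{app-wp} gives the proof. The Picard argument of \cite{CVE} is unavailable here, because the denoiser need not take values in $V$. Instead we use the truncated flows as test functions and show that they are approximately conserved along the true flow.

\begin{remark}[The uniqueness class]
The drift is defined only almost everywhere, and the theorem holds for every version of it. Some restriction on solutions is therefore needed. Every random solution with marginals at most $C\mu_t$ is a.s.\ tempered, so it is given by the flow in (i). In cases (a) and (b), the solution of \cite{CVE} is unique among all curves for the version used there. It is therefore our solution, and Theorem~\ref{thm-wp} continues it to $t=1$.
\end{remark}

\section{Design of Noise: The Sharp Threshold}\label{sec-noise}

We return to the setting of Section~\ref{sec-AC}. Call $s_0\ge0$ \emph{admissible} if
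\[
s_0\le1\qquad\text{and}\qquad s_0<2-d/2.
\]

\subsection{The threshold at finite resolution}

\begin{theorem}[Sharp roughness threshold]\label{thm-threshold}
Let $d\le3$, $g>0$ and $\nu\in\bR$, and fix a schedule. Let $b^N$ be the drift for the target $\mu_N^*$.
\begin{itemize}
\item[(i)] Let $s_0$ be admissible and let $\tau_0$ be sufficiently large in terms of $d,g,\nu,s_0$. There are $C,\eta>0$ such that, for all $N$, all $\sigma\ge0$ and all $h$,
\begin{equation}\label{eq-main}
A_{\sigma Q,h}\preceq\bar\kappa(\sigma)\,C_0,\qquad\bar\kappa(\sigma):=\frac1{1+\sigma}+\frac C{(1+\sigma)^{1+\eta}}.
\end{equation}
Consequently $\sup_N\sup_{0<t\le1-\delta}\Lip_V(b_t^N)<\infty$ for every $\delta\in(0,1)$.
\item[(ii)] Let $s_0$ be inadmissible. For every $\tau_0>0$ there is $\delta\in(0,1)$ such that $\sup_{0<t\le1-\delta}\Lip_V(b^N_t)\to\infty$ as $N\to\infty$.
\end{itemize}
\end{theorem}

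Part (i) is proved in Appendix~\ref{app-upper}, using Appendices~\ref{app-corr} and~\ref{app-zero}. Part (ii) is proved in Appendix~\ref{app-lower}. The restriction on $\tau_0$ is void for white noise, and any $\tau_0\ge1$ works for $d=1$. The leading term of $\bar\kappa$ is the exact value for the target $\sfN(0,C_0)$, and the correction is integrable in $\sigma$. These two facts give control up to the terminal time.

\subsection{The continuum limit}

\begin{theorem}\label{thm-cont}
Choose the noise as in Theorem~\ref{thm-threshold}(i), and let $\mu^*$ be a continuum Allen--Cahn measure. Then \eqref{eq-dom} holds, so Theorem~\ref{thm-wp} applies. Moreover, there is $C<\infty$ such that for each $v\in H^{s_0}$, almost surely,
\begin{equation}\label{eq-lipflow}
\sup_{0\le t\le1}\|X_t(z+v)-X_t(z)\|_{H^{s_0}}\le C\|v\|_{H^{s_0}}.
\end{equation}
For every $C_b^1$ function $F$ of finitely many Fourier modes, with $L^2$ gradient $\nabla F$,
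\begin{equation}\label{eq-lsi}
\mathrm{Ent}_{\mu^*}(F^2)\le C\int\|\nabla F\|_{H^{-s_0}}^2\,\rd\mu^*.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app-cont}. For $d=1$ and $s_0=1$, this is the periodic version of the matched-noise Allen--Cahn experiment in \cite{CVE}. On the unit torus, \eqref{eq-lsi} strengthens the log-Sobolev inequality of \cite{BD}, which is the case $s_0=0$.

\section{Design of Interpolation Schedules}\label{sec-schedule}

Let $\lambda^\star=\min_kQ(k)\hat S_0(k)$ be the least eigenvalue of $C_1C_0^{-1}$ at resolution $N$. The spectrum of $I_t/\beta_t$ exceeds that of the data by the factor $1+(\sigma_tQ\hat S_0)^{-1}$. So it has relative error at most $\varepsilon$ at every wavenumber exactly when $\sigma_t\ge1/(\varepsilon\lambda^\star)$.

We now let the schedule depend on $N$ and stop at this accuracy. For $\varepsilon\in(0,1]$, an \emph{$\varepsilon$-schedule} is a pair $\alpha,\sigma\in C^1([0,1])$, with $\beta=\alpha\sqrt\sigma$, such that
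\[
\alpha>0,\quad\dot\sigma>0,\quad\alpha_0=1,\quad\sigma_0=0,\quad\beta_1\le1,\quad\sigma_1\ge1/(\varepsilon\lambda^\star).
\]
Let $L_N(\varepsilon)$ be the infimum of $\sup_{0<t<1}\Lip_V(b_t^N)$ over all $\varepsilon$-schedules.

\begin{theorem}\label{thm-schedule}
The following bounds hold with constants independent of $N$ and $\varepsilon$.
\begin{itemize}
\item[(i)] For noise as in Theorem~\ref{thm-threshold}(i), we have $\lambda^\star\ge cN^{-2}$ and
\[
\frac12\log\frac1{\varepsilon\lambda^\star}\le L_N(\varepsilon)\le\frac12\log\frac1{\varepsilon\lambda^\star}+C.
\]
The upper bound is achieved by the schedule with $\sigma_1=1/(\varepsilon\lambda^\star)$ and
\begin{equation}\label{eq-schedule}
\alpha_t^2=\frac1{1+\sigma_t},\qquad\int_0^{\sigma_t}\bar\kappa=t\int_0^{\sigma_1}\bar\kappa.
\end{equation}
\item[(ii)] If $d=3$, $\frac12<s_0\le1$ and $\tau_0>0$, then $L_N(\varepsilon)\ge cN^{2s_0-1}$ for large $N$. This remains true with any norm in place of the norm of $V$.
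\end{itemize}
\end{theorem}

Appendix~\ref{app-lower} contains the proof. Part (i) carries the Gaussian constant of \cite[Proposition~5.1]{CVE} over to these interacting fields and shows that it is optimal. In dimension three, at fixed accuracy, white noise with \eqref{eq-schedule} has Lipschitz constant at most $\log N+O(1)$. Matched noise has Lipschitz constant at least $cN$ under every $\varepsilon$-schedule.

\section{Conclusions}

For interacting fields, the noise has to dominate the posterior covariances, and dominating the covariance of the data does not ensure this. For the Allen--Cahn measures the two requirements agree in $d=1$, differ at the endpoint in $d=2$, and differ by half a derivative in $d=3$. This gives a rigorous instance of the advice in \cite{CVE} to combine rougher noise with a scale-adaptive schedule.

Some questions remain. Our lower bounds concern global Lipschitz constants. They do not show that the ODE is ill posed above the threshold, nor that typical trajectories are hard to integrate. For colored noise in $d=2,3$ we need a short length scale $1/\tau_0$, and we do not know whether this is necessary. Finally, the covariance bounds use the ferromagnetic structure of the target and do not apply to Navier--Stokes.

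\appendix

\section{Proof for General Targets}\label{app-wp}

We prove Theorem~\ref{thm-wp}. Fix $R>0$. By \eqref{eq-dom} there is $K$ with $\kappa_n\le K$ on $(0,R^2]$ for all large $n$, and we consider only such $n$. Write $\xi_r=z+rx_1$.

\step{Step 1: the truncated flows.}
The denoiser $m^n_r(y)=\bE[P_nx_1\mid P_n\xi_r=y]$ is smooth on $(0,\infty)\times H_n$. Its derivative is $r$ times a posterior covariance in $V$, so $\Lip_V(m_r^n)\le r\kappa_n(r^2)$. Since $\bE\|m^n_r(P_n\xi_r)\|_V\le\bE\|P_nx_1\|_V$, the vector $m_r^n(0)$ is bounded for $0<r\le R$. Thus $m^n$ has a flow $\Phi^n_{r,R}$ from any time $r\in[0,R]$ to time $R$, and
\begin{equation}\label{eq-gron}
\Lip_V(\Phi^n_{r,R})\le\exp\Big(\frac12\int_0^{R^2}\kappa_n\Big)\le e^{KR^2/2}.
\end{equation}
The laws of $P_n\xi_r$ solve the continuity equation for $m^n$. A solution of a continuity equation on Euclidean space with an integrable, locally Lipschitz drift is transported by the flow, which exists for almost every initial point \cite[Proposition~8.1.8]{AGS}. Hence $X^n$ is a.s.\ defined on $[0,1)$ and has marginals $\Law(P_nI_t)$. By Jensen's inequality,
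\begin{equation}\label{eq-energy}
\bE\int_0^1\|\dot X^n_t\|_H^2\,\rd t\le\int_0^1\bE\|\dot I_t\|_H^2\,\rd t<\infty,
\end{equation}
so $X^n$ extends continuously to $t=1$.

\step{Step 2: approximately conserved quantities.}
Fix $j$, take $n\ge j$, and put $f(y)=\langle y,e_j\rangle_H$ and $u^n_r=f\circ\Phi^n_{r,R}$. This function is continuous on $[0,R]\times H_n$ and $C^1$ for $r>0$. Its gradient in $V$ satisfies
\[
\partial_ru^n+\langle\nabla u^n,m^n\rangle_V=0,\qquad\|\nabla u^n\|_V\le C,
\]
with $C$ independent of $n$ by \eqref{eq-gron}. The chain rule along any solution $Y$ of \eqref{eq-Y} gives
\begin{equation}\label{eq-dual}
f(Y_R)-u_0^n(P_nY_0)=\int_0^R\mathcal E_n(r,Y_r)\,\rd r,
\end{equation}
where $\mathcal E_n(r,y)=\langle\nabla u^n_r(P_ny),P_nm_r(y)-m_r^n(P_ny)\rangle_V$.

Let $\mathcal H$ be the $L^2$ space of the measure $\rd r\,\Law(\xi_r)(\rd y)$ on $(0,R)\times H$. We have
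\[
\mathcal E_n(r,\xi_r)=\bE\big[\langle\nabla u_r^n(P_n\xi_r),P_nx_1-m^n_r(P_n\xi_r)\rangle_V\bigm|\xi_r\big].
\]
Given $P_n\xi_r$, the inner product has mean zero and variance at most $KC^2$. So $(\mathcal E_n)$ is bounded in $\mathcal H$, and $\mathcal E_n$ is orthogonal to all functions of $(r,P_ny)$. These subspaces increase and have dense union. Therefore $\mathcal E_n\to0$ weakly in $\mathcal H$.

\step{Step 3: uniqueness.}
By Mazur's lemma there are finite convex combinations $\tilde{\mathcal E}_i$ of the $\mathcal E_n$ with $\|\tilde{\mathcal E}_i\|_{\mathcal H}\le2^{-i}$. Let $\tilde u_i$ be the same combinations of the functions $u_0^n\circ P_n$, and put $w_{j,R}=\sum_i|\tilde{\mathcal E}_i|\in\mathcal H$. If $\int_0^Rw_{j,R}(r,Y_r)\,\rd r<\infty$, then \eqref{eq-dual} yields
\[
\langle Y_R,e_j\rangle_H=\lim_i\tilde u_i(Y_0).
\]
Express each $w_{j,R}$ in the variables $(t,x)$, multiply it by $\dot r_t$, and extend it by zero. Define $w$ as the sum of these functions over $j$ and rational $R$, with positive coefficients small enough that $w$ is integrable. A tempered solution is then determined by its initial value on a dense set of times, and hence everywhere.

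\step{Step 4: existence.}
By the chain rule and the tower property, $(\mu_t)$ solves the continuity equation for $b$ against cylindrical test functions. It is weakly continuous, and $\int_0^1\!\int\|b_t\|_H^2\,\rd\mu_t\,\rd t<\infty$. Under these conditions the superposition principle \cite[Theorem~7.1]{AT} gives a process $X$ with marginals $\mu_t$ whose paths solve \eqref{eq-ode} in each coordinate. The integrability of $b$ shows that the paths are solutions in $H$ and satisfy the bound \eqref{eq-energy}. They are a.s.\ tempered by Fubini's theorem. By Step~3, the conditional law of the path given $X_0=a$ is a point mass for a.e.\ $a$. This proves (i).

\step{Step 5: convergence and the Lipschitz bound.}
Let $Y$ be the solution from $z$. The map $\mathcal E\mapsto\int_0^R\mathcal E(r,Y_r)\,\rd r$ is bounded from $\mathcal H$ to $L^2(\sfN(0,C_0))$. So \eqref{eq-dual} shows that $u_0^n(P_nz)\to f(Y_R)$ weakly in $L^2$. Both variables have the law of $f(\xi_R)$, so their norms agree and the convergence is strong.

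Summing over $j$, with the dominating sequence $4\bE\langle\xi_R,e_j\rangle_H^2$, gives $L^2$ convergence in $H$ at each $t<1$. By \eqref{eq-energy}, the $\frac12$-H\"older seminorms of $X^n$ and $X$ are bounded in $L^2$. The convergence is therefore uniform in $t$, which is (ii).

Along a subsequence the convergence holds a.s.\ at $z$, and also at $z+v$ by the Cameron--Martin theorem. Part (iii) now follows from \eqref{eq-gron}, the reverse Fatou lemma, and the lower semicontinuity of $\|\cdot\|_V$ on $H$. \qed

\section{Correlation Inequalities}\label{app-corr}

\subsection{Known results}
Call a symmetric operator \emph{ferromagnetic} if its kernel is nonpositive off the diagonal. The following inequalities hold for every ferromagnetic $B$, with no restriction on its range or its diagonal. We write $S=S_B$.
\begin{itemize}
\item[(F1)] \emph{FKG} \cite[Chapter~4]{GJ}. Under $\rho_{B,h}$, square-integrable nondecreasing functions have nonnegative covariance.
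\item[(F2)] \emph{Griffiths and Lebowitz} \cite[Chapter~4]{GJ}. Under $\rho_{B,0}$,
\[
0\le\Cov(\phi_x\phi_y,\phi_{x'}\phi_{y'})\le S(x,x')S(y,y')+S(x,y')S(y,x').
\]
In particular $S_{B+u}\le S_B$ pointwise for $u\ge0$.
\item[(F3)] \emph{Ding--Song--Sun} \cite{DSS}, in the form of \cite[Proposition~2.4]{BD}. For every $h$, we have $0\le A_{B,h}(x,y)\le S(x,y)$.
\item[(F4)] \emph{Skeleton inequalities} \cite{BFS1}, with three coinciding points. Let $B$ also be translation invariant, and put $u_4(x)=\bE[\phi_x^3\phi_0]-3S(0)S(x)$ under $\rho_{B,0}$. Then, with pointwise powers and products,
\[
0\le u_4+6g\,S^3*S\le54g^2\,[S\,(S^2*S^2)]*S.
\]
\end{itemize}
For translation-invariant ferromagnetic $B$, (F3) and the Schur test give
\begin{equation}\label{eq-schur}
A_{B,h}\preceq\chi_B.
\end{equation}

We use three more classical facts. The Brascamp--Lieb inequality \cite{BL} says that a density $e^{-W}$ with $\nabla^2W\succeq\Gamma\succ0$ has covariance at most $\Gamma^{-1}$. The Cram\'er--Rao inequality says that the inverse covariance is at most $\bE\nabla^2W$. For translation-invariant $B$ it reads
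\begin{equation}\label{eq-CR}
1/\hat S_B(k)\le\ell(k)+\hat B(k)+\nu+a_N+3gS_B(0).
\end{equation}
The third is the infrared bound \cite{FILS}. Let $p$ be translation invariant and ferromagnetic, with $p\mathbf 1=0$. Suppose that for each reflection $\vartheta$ in a coordinate plane between sites, the kernel of $-p$ evaluated at $(x,\vartheta y)$ is positive semidefinite for $x,y$ in one half of the torus. Then, for every $M\in\bR$,
\begin{equation}\label{eq-IR}
\hat S_{M+p}(k)\le1/(\ell(k)+p(k)),\qquad k\ne0.
\end{equation}

\subsection{The noise is ferromagnetic}
For $0<s_0<1$ we have $y^{s_0}=\frac{\sin\pi s_0}\pi\int_0^\infty v^{s_0-1}\frac y{y+v}\,\rd v$. Subtract the values at $y=1+\ell/\tau_0^2$ and $y=1$, and substitute $u=\tau_0^2(1+v)$. This gives
\begin{equation}\label{eq-J}
q=\int_{\tau_0^2}^\infty\frac\ell{\ell+u}J(u)\,\rd u,\qquad J(u)=\frac{\sin\pi s_0}{\pi u}\Big(\frac u{\tau_0^2}-1\Big)_+^{s_0}.
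\end{equation}
The formula also holds for $s_0=0$, with $J=0$. For $\tau_0\ge1$ we have $J(u)\le u^{s_0-1}$ and $q\le\ell^{s_0}$.

Off the diagonal, $\ell/(\ell+u)$ has kernel $-uR_u\le0$. So $q$ is ferromagnetic, and so is any part of the integral \eqref{eq-J}. On a half torus, $R_u(x-\vartheta y)$ is the kernel of
\[
\tfrac12\big[(\ell_{\rm even}+u)^{-1}-(\ell_{\rm odd}+u)^{-1}\big],
\]
where $\ell_{\rm even}\preceq\ell_{\rm odd}$ are the restrictions of $\ell$ to $\vartheta$-even and $\vartheta$-odd functions. This operator is positive semidefinite, so \eqref{eq-IR} applies to $p=\sigma q$. It also applies for $s_0=1$, when $q=\ell/\tau_0^2$ is a nearest-neighbor interaction.

\subsection{Two covariance lemmas}
The first lemma turns the pointwise bound (F3) into a bound that depends on the frequency.

\begin{lemma}[Resolvent inequality]\label{lem-res}
Let $B$ be ferromagnetic and translation invariant, and let $u>0$. Put $A=A_{B,h}$ and $G=S_{B+u}$. Then, pointwise as kernels,
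\begin{equation}\label{eq-res}
A\le G+uAG.
\end{equation}
Consequently,
\begin{equation}\label{eq-resop}
1-uG\preceq\big[2\chi_{B+u}+(u\chi_{B+u}-1)_+\,\chi_B\big]A^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi\sim\rho_{B,h}$ and $\psi=u\phi+\sqrt u\,\xi$, where $\xi$ is an independent Gaussian field with identity covariance. Given $\psi$, the field $\phi$ has law $\rho_{B+u,h+\psi}$; call its mean $m(\psi)$. Then
\[
A(x,y)=\bE A_{B+u,h+\psi}(x,y)+\Cov(\phi_x,m_y(\psi)).
\]
By (F3) the first term is at most $G(x,y)$. The derivative of $m$ is $A_{B+u,h+\psi}$, so (F3) also shows that $(G\psi)_y-m_y(\psi)$ is nondecreasing and Lipschitz in $\psi$. Its average over $\xi$ is nondecreasing in $\phi$. By (F1),
\[
\Cov(\phi_x,m_y(\psi))\le\Cov(\phi_x,(G\psi)_y)=u(AG)(x,y).
\]
This proves \eqref{eq-res}.

The kernel $D=G+uAG-A$ is thus nonnegative. Its row integrals are
\[
D\mathbf 1=\chi_{B+u}+(u\chi_{B+u}-1)A\mathbf 1,\qquad 0\le A\mathbf 1\le\chi_B.
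\]
So the norm of $A(1-uG)=G-D$ on $L^\infty$, and hence its spectral radius, is at most the bracket in \eqref{eq-resop}. The symmetric operator $A^{1/2}(1-uG)A^{1/2}$ has the same spectrum, which gives \eqref{eq-resop}.
\end{proof}

The second lemma uses a Gaussian decomposition like that of Bauerschmidt and Bodineau \cite{BB}. It does not need ferromagnetism.

\begin{lemma}[Removing a quadratic form]\label{lem-remove}
Suppose that $0\preceq B'\prec\Gamma$ and that $A_{B,h}\preceq\Gamma^{-1}$ for all $h$. Then $A_{B-B',h}\preceq(\Gamma-B')^{-1}$ for all $h$.
\end{lemma}

\begin{proof}
By continuity we may assume $B'\succ0$. Let $\phi\sim\rho_{B-B',h}$ and $\psi=B'\phi+(B')^{1/2}\xi$, with $\xi$ as above. The density of $\psi$ is proportional to
\[
e^{-\frac12\langle\psi,(B')^{-1}\psi\rangle}\int e^{\langle\psi,\phi\rangle}\rho_{B,h}(\rd\phi).
\]
Its negative logarithm has Hessian $(B')^{-1}-A_{B,h+\psi}\succeq(B')^{-1}-\Gamma^{-1}\succ0$. By Brascamp--Lieb,
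\[
B'+B'A_{B-B',h}B'=\Cov(\psi)\preceq\big((B')^{-1}-\Gamma^{-1}\big)^{-1}=B'+B'(\Gamma-B')^{-1}B'.\qedhere
\]
\end{proof}

\section{Estimates at Zero External Field}\label{app-zero}

In this appendix $d\in\{2,3\}$, the exponent $s_0$ is admissible, and $\tau_0\ge1$. Fix
\[
\max(s_0,\tfrac15)<\gamma<2-\tfrac d2,\qquad\theta=\frac{1-\gamma}{1-s_0}\in[1-\gamma,1).
\]
Then $\sum_k(1+\ell)^{\gamma-2}\le C$. Constants depend only on $d,g,\nu,s_0,\gamma$. In particular they do not depend on $N$ or $\tau_0$.

\subsection{The Dyson equation}
The standard bounds on the lattice Green function give $R_1(x)\le C(|x|+N^{-1})^{-(d-1)/2}$. Hence
\begin{equation}\label{eq-green}
\begin{gathered}
\|R_1\|_c\le C_c\quad(c<3),\qquad\int R_1^3\le C(\log N)^{d-2},\\
\int R_1^3(x)(1-\cos2\pi k\cdot x)\,\rd x\le C\log(2+\ell(k)).
\end{gathered}
\end{equation}
Let $B$ be ferromagnetic and translation invariant, and let $S=S_B$. Integration by parts shows that $((\ell+B+\nu+a_N)S)(x)+g\bE[\phi_x^3\phi_0]$ is the kernel of the identity. With $T=g(u_4+6gS^3*S)$, the Fourier transform of this relation is
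\begin{equation}\label{eq-dyson}
(\ell+\hat B+\Sigma)\hat S=1-\hat T,
\end{equation}
where
\[
\Sigma(k)=\nu+3g\big(S(0)-R_1(0)\big)-6g^2\big(\widehat{S^3}(k)-\widehat{R_1^3}(0)\big).
\]
Since $|S^3-R_1^3|\le\frac32|S-R_1|(S^2+R_1^2)$, the bounds \eqref{eq-green} imply
\begin{equation}\label{eq-Sigma}
|\Sigma|\le C(1+\|S\|_2^2)\|S-R_1\|_\infty+C\log(2+\ell).
\end{equation}
Let $\frac52\le c<3$. By the inequalities of Young and H\"older, $S(S^2*S^2)$ has norm at most $\|S\|_c^5$ in the Lebesgue space with reciprocal exponent $\frac5c-1$. So (F4) and Young's inequality give
\begin{equation}\label{eq-T}
\|T\|_1\le C\|S\|_{5/2}^5\,\chi_B,\qquad\|T\|_{c^*}\le C\|S\|_c^6\quad\text{where }\frac1{c^*}=\frac6c-2.
\end{equation}
As $c$ ranges over $[\frac52,3)$, the exponent $c^*$ ranges over $[\frac52,\infty)$.

\subsection{Large mass}
The next lemma adapts the continuity argument of \cite{BFS2,BD} to a nonlocal kinetic term.

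\begin{lemma}\label{lem-large}
There is $M_*\ge1$ with the following property. Let $p$ be ferromagnetic and translation invariant, with symbol $0\le p\le\sigma\ell^{s_0}$ and $p\mathbf 1=0$. Let $M\ge\max(\sigma,M_*)$, and put $S=S_{M+p}$ and $\mathfrak e=M^{1-\gamma}+\sigma^\theta$. Then
\[
\|S-R_1\|_\infty\le C\mathfrak e,\qquad\hat S\le\frac1{\ell+M}+\frac{C\mathfrak e}{M^2},\qquad\chi_{M+p}\le\frac4M.
\]
\end{lemma}

\begin{proof}
Fix $N$, $\sigma$ and $p$, and consider the condition
\begin{equation}\label{eq-boot}
|\Sigma|\le\tfrac12(\ell+M)\ \text{ for all }k,\qquad\|T\|_1\le1.
\end{equation}
It holds for very large $M$, because $S\to0$ as $M\to\infty$.

Assume \eqref{eq-boot}. Then \eqref{eq-dyson} gives $\hat S\le4/(\ell+M)$. By the Hausdorff--Young inequality, $\|S\|_2\le\|S\|_{5/2}\le(\sum_k\hat S^{5/3})^{3/5}\le C$. So \eqref{eq-T} gives $\|T\|_1\le C/M$ and $\|T\|_2\le C$. Using \eqref{eq-dyson} again,
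\begin{equation}\label{eq-close}
\Big|\hat S-\frac1{\ell+p+M}\Big|\le\frac{4|\Sigma|}{(\ell+M)^2}+\frac{|\hat T|}{\ell+M}.
\end{equation}
We also have
\[
0\le\frac1{\ell+1}-\frac1{\ell+M}\le M^{1-\gamma}(1+\ell)^{\gamma-2}
\]
and, for $k\ne0$,
\[
0\le\frac1{\ell+M}-\frac1{\ell+p+M}\le\frac1\ell\Big(\frac p\ell\Big)^\theta\le\sigma^\theta\ell^{\gamma-2}.
\]
The last difference vanishes at $k=0$.

Put $E=\|S-R_1\|_\infty$ and sum these three bounds over $k$. We use \eqref{eq-Sigma} and $\sum_k(\ell+M)^{-2}\le CM^{-\gamma}$ for the term with $\Sigma$, and Cauchy--Schwarz for the term with $\hat T$. This gives
\[
E\le\sum_k|\hat S-\hat R_1|\le C\mathfrak e+CM^{-\gamma}E.
\]
For $M_*$ large it follows that $E\le C\mathfrak e$, and hence $|\Sigma|\le C(\mathfrak e+\log(2+\ell))$. Since $\mathfrak e\le2M^\theta$ and $\theta<1$, a further increase of $M_*$ gives $|\Sigma|\le\frac14(\ell+M)$ and $\|T\|_1\le\frac12$.

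The set of $M\ge\max(\sigma,M_*)$ satisfying \eqref{eq-boot} is therefore nonempty, closed and relatively open. So it is the whole half-line. The bound on $\hat S$ follows from \eqref{eq-close}, since $|\hat T|\le C/M$ and $\log(2+\ell)\le C(\ell+M)^{1-\gamma}$.
\end{proof}

\subsection{Arbitrary mass}
Next we show that \eqref{eq-apriori} survives the addition of $\sigma q$. We compare free energies, which avoids any estimate on the relative density of the two measures.

\begin{lemma}\label{lem-moderate}
If $\tau_0$ is sufficiently large, then $\chi_{\sigma q}\le K:=2\chi_*+2$ for all $N$ and all $0\le\sigma\le M_*$.
\end{lemma}

\begin{proof}
Put $\zeta=\int_{\tau_0^2}^\infty u^{-\gamma}J(u)\,\rd u$, which tends to $0$ as $\tau_0\to\infty$. Let $\delta=1/(2K)$ and
\[
\mathcal G(\sigma)=\log\int e^{\delta\bar\phi^2/2}\,\rd\rho_{\sigma q,0}.
\]
In Steps 1--3 we fix $\sigma\le M_*$ and assume $\chi_{\sigma q}\le K$.

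\step{Step 1: $\mathcal G$ is comparable to $\chi_{\sigma q}$.}
Let $\Pi$ be the operator with kernel $1$. For $0\le\delta'\le\delta$ the operator $\sigma q-\delta'\Pi$ is ferromagnetic. Let $S^{(\delta')}$ be its two-point function, and let $\chi^{(\delta')}=\int S^{(\delta')}$. By (F2),
\[
0\le\partial_{\delta'}S^{(\delta')}(x)=\tfrac12\Cov(\phi_x\phi_0,\bar\phi^2)\le(\chi^{(\delta')})^2.
\]
Integrating in $x$ and then in $\delta'$ gives $\chi_{\sigma q}\le\chi^{(\delta')}\le2\chi_{\sigma q}$. It follows that $0\le S^{(\delta)}-S^{(0)}\le2K$. Since $\mathcal G(\sigma)=\frac12\int_0^\delta\chi^{(\delta')}\rd\delta'$, we also get
\begin{equation}\label{eq-G}
\tfrac\delta2\chi_{\sigma q}\le\mathcal G(\sigma)\le\delta\chi_{\sigma q}.
\end{equation}

\step{Step 2: bounds on $S^{(0)}$ and $S^{(\delta)}$.}
Let $G=S_{M_*+\sigma q}$. Lemma~\ref{lem-large} gives $\|G-R_1\|_\infty\le C$. By (F2) and \eqref{eq-res},
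\[
G\le S^{(0)}\le G+M_*\,S^{(0)}*G.
\]
So $\|S^{(0)}\|_2\le(1+M_*K)\|G\|_2\le C$, and then $\|S^{(0)}*G\|_\infty\le C$. With Step~1, both $S=S^{(0)}$ and $S=S^{(\delta)}$ satisfy $\|S-R_1\|_\infty\le C$. By \eqref{eq-green}, \eqref{eq-Sigma} and \eqref{eq-T}, both therefore satisfy
\[
|\Sigma|\le C\log(2+\ell),\qquad\|T\|_{2/(1-\gamma)}\le C.
\]
Here we used $2/(1-\gamma)\ge\frac52$.

\step{Step 3: $|\mathcal G'(\sigma)|\le C\zeta$.}
We have $\mathcal G'(\sigma)=-\frac12\sum_{k\ne0}q\,(\hat S^{(\delta)}-\hat S^{(0)})$. Put $v=q/(1+\ell+\sigma q)$. For both choices of $S$ and for $k\ne0$, equation \eqref{eq-dyson} gives
\[
q\hat S-v=v(1-\Sigma)\hat S-v\hat T.
\]
The term $v$ on the left cancels in the difference, and $v$ vanishes at $k=0$. So it suffices to bound the sums over all $k$ of the two terms on the right.

For the first term, $\ell/(\ell+u)\le(\ell/u)^\gamma$ implies $v\le\zeta(1+\ell)^{\gamma-1}$. Fix $\gamma_1\in(\gamma,2-\frac d2)$. The operator $(1+\ell)^{\gamma_1-1}$ is a mixture of heat kernels, so its kernel is nonnegative, with integral $1$. Since $S\le R_1+C$ pointwise, Parseval's identity gives
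\[
\sum_kv|1-\Sigma|\hat S\le C\zeta\sum_k(1+\ell)^{\gamma_1-1}\hat S\le C\zeta\Big(\sum_k(1+\ell)^{\gamma_1-2}+C\Big)\le C\zeta.
\]

For the second term, let $a=2/(1+\gamma)$, the exponent conjugate to $2/(1-\gamma)$. For $u\ge1$, interpolation gives $\|R_u\|_a\le\|R_u\|_1^\gamma\|R_u\|_2^{1-\gamma}\le Cu^{-\gamma}$. The multiplier $v_0=q/(1+\ell)$ has kernel
\[
\check v_0=\int(R_u-R_1*R_u)J(u)\,\rd u,
\]
so $\|\check v_0\|_1\le\|\check v_0\|_a\le C\zeta$. For small $\zeta$, the Neumann series for $v=v_0/(1+\sigma v_0)$ then gives $\|\check v\|_a\le C\zeta$. Hence $|\sum_kv\hat T|=|\int\check vT|\le C\zeta$.

\step{Step 4: conclusion.}
Suppose $\chi_{\sigma'q}\le K$ for all $\sigma'\le\sigma$, where $\sigma\le M_*$. By \eqref{eq-G} and Step~3,
\[
\chi_{\sigma q}\le\tfrac2\delta\big(\mathcal G(0)+C\zeta M_*\big)\le2\chi_*+C\zeta\le K-1
\]
when $\tau_0$ is large. Since $\chi_0\le\chi_*$ and $\chi_{\sigma q}$ is continuous in $\sigma$, the value $K$ is never reached on $[0,M_*]$.
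\end{proof}

\section{Proofs for Admissible Noise}\label{app-upper}

By \eqref{eq-jac}, the Lipschitz bound in Theorem~\ref{thm-threshold}(i) follows from \eqref{eq-main}.

\subsection{Proof of \eqref{eq-main} for $d=1$}\label{app-1d}
Write $\frac g4y^4+\frac\nu2y^2=W_1(y)+W_2(y)$ with $W_1''\ge1$ and $W_2$ bounded. The oscillation of $\int W_2(\phi)$ is then bounded independently of $N$. A bounded change of the log-density changes variances by a bounded factor, as in the Holley--Stroock argument \cite{HS}. With Brascamp--Lieb we get, for every $B\succeq0$, every $s_0\le1$ and every $\tau_0\ge1$,
\begin{equation}\label{eq-1da}
A_{B,h}\preceq C(1+\ell)^{-1}\preceq CQ^{-1}.
\end{equation}
Brascamp--Lieb alone gives
\begin{equation}\label{eq-1db}
A_{B,h}\preceq(\ell+\nu+B)^{-1}\qquad\text{if }\ell+\nu+B\succ0.
\end{equation}
For $B=\sigma Q$ and $\sigma>|\nu|$, the right side is at most $(\sigma-|\nu|)^{-1}Q^{-1}$. The two bounds give \eqref{eq-main} with $\eta=1$. \qed

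\subsection{Proof of \eqref{eq-main} for $d=2,3$}
Take $\tau_0$ as in Lemma~\ref{lem-moderate}, and write $A=A_{\sigma Q,h}$.

\step{Step 1: the $L^2$ bound.}
For $\sigma\le M_*$, (F2) and Lemma~\ref{lem-moderate} give $\chi_{\sigma Q}\le\chi_{\sigma q}\le K$. For $\sigma\ge M_*$, Lemma~\ref{lem-large} with $M=\sigma$ and $p=\sigma q$ gives $\chi_{\sigma Q}\le4/\sigma$. With \eqref{eq-schur},
\begin{equation}\label{eq-L2}
\chi_{\sigma Q}\le\frac C{1+\sigma},\qquad1\preceq\frac C{1+\sigma}A^{-1}.
\end{equation}

\step{Step 2: a bound at each frequency scale.}
Let $u\ge\max(\sigma,M_*)$ and $G=S_{\sigma Q+u}$, and put $\mathfrak e_u=u^{1-\gamma}+\sigma^\theta$. Lemma~\ref{lem-large} with $M=\sigma+u\in[u,2u]$ gives
\[
\frac\ell{\ell+u}\preceq1-uG+\frac{C\mathfrak e_u}u,\qquad\chi_{\sigma Q+u}\le\frac4u,\qquad u\chi_{\sigma Q+u}-1\le\frac{C\mathfrak e_u}u.
\]
Combine these with \eqref{eq-resop} and \eqref{eq-L2}, and use $\sigma^\theta\le1+\sigma$. This gives
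\begin{equation}\label{eq-scale}
\frac\ell{\ell+u}\preceq C\Big(\frac1u+\frac{u^{-\gamma}}{1+\sigma}\Big)A^{-1}.
\end{equation}

\step{Step 3: bounded $\sigma$.}
Fix $\bar\sigma\ge M_*$ and $\gamma'\in(s_0,\gamma)$. We have
\[
\int_{\bar\sigma}^\infty u^{\gamma'-1}\frac\ell{\ell+u}\,\rd u\ge c\,\ell^{\gamma'}-\frac{\bar\sigma^{\gamma'}}{\gamma'}.
\]
Integrating \eqref{eq-scale} against $u^{\gamma'-1}\rd u$ and using \eqref{eq-L2}, we obtain
\begin{equation}\label{eq-compact}
(1+\ell)^{\gamma'}\preceq C(\bar\sigma)A^{-1}\qquad(\sigma\le\bar\sigma).
\end{equation}
Since $Q\le(1+\ell)^{\gamma'}$, this proves \eqref{eq-main} on every bounded range of $\sigma$.

\step{Step 4: large $\sigma$.}
Put $U=\sigma^\varrho$, where $\frac1{1-s_0}<\varrho<\frac1{1-\gamma}$. Choose $\eta\in(0,1]$ so that, for $\sigma\ge1$,
\[
\max\big(\sigma U^{s_0-1},\ U^{s_0-\gamma},\ U^{1-\gamma}/\sigma,\ \sigma^{\theta-1}\big)\le\sigma^{-\eta}.
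\]
Split \eqref{eq-J} as $q=q_<+q_>$, according to whether $u\le U$ or $u>U$. Integrating \eqref{eq-scale} against $\sigma J(u)\,\rd u$ over $u>U$ gives
\begin{equation}\label{eq-high}
\sigma q_>\preceq C(\sigma U^{s_0-1}+U^{s_0-\gamma})A^{-1}\preceq C\sigma^{-\eta}A^{-1}.
\end{equation}

For the other part, put $M=\sigma(1+\int_1^UJ)$. Then $\sigma\le M\le C\sigma U^{s_0}\le CU$. Apply Lemma~\ref{lem-large} to $B=M+\sigma q_>$, for which $\mathfrak e\le C\sigma^{1-\eta}$. It gives
\[
1/\chi_B\ge\Gamma:=M-C\sigma^{1-\eta}.
\]
So \eqref{eq-schur} gives $A_{B,h}\preceq\Gamma^{-1}$ for all $h$. The operator $B'=B-\sigma Q=M-\sigma(1+q_<)$ is nonnegative. For large $\sigma$,
\[
\Gamma-B'\succeq(1-C\sigma^{-\eta})\,\sigma(1+q_<)\succ0.
\]
Lemma~\ref{lem-remove} now yields $\sigma(1+q_<)\preceq(1+C\sigma^{-\eta})A^{-1}$. Adding \eqref{eq-high}, we get $\sigma Q\preceq(1+C\sigma^{-\eta})A^{-1}$. This is \eqref{eq-main} for large $\sigma$. \qed

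\subsection{Proof of Theorem~\ref{thm-cont}}\label{app-cont}

\step{Step 1: observing finitely many modes.}
For $N$ large in terms of $n$, the projection $P_n$ acts on lattice fields and commutes with $\ell$. The posteriors of the truncated lattice target are the $P_n$-marginals of $\rho_{\sigma QP_n,h}$ with $h\in H_n$. Fix $\bar\sigma\ge1$ and $\delta\in(0,1)$. We claim that for $n\ge n_0(\bar\sigma,\delta)$ and $\sigma\le\bar\sigma$,
\begin{equation}\label{eq-trunc}
P_nA_{\sigma QP_n,h}P_n\preceq\frac{\bar\kappa(\sigma)}{1-\delta}Q^{-1}P_n.
\end{equation}
For $d=1$ this follows from \eqref{eq-1da} and \eqref{eq-1db}, once $\ell>|\nu|$ on the complement of $H_n$. For $d=2,3$, a convex combination of \eqref{eq-main} and \eqref{eq-compact} gives
\[
A_{\sigma Q,h}^{-1}\succeq\Gamma:=\frac{1-\delta}{\bar\kappa(\sigma)}Q+\frac\delta{C(\bar\sigma)}(1+\ell)^{\gamma'}\qquad\text{for all }h.
\]
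Since $\gamma'>s_0$, the last term dominates $B'=\sigma Q(1-P_n)$ when $n$ is large, uniformly in $N$. Lemma~\ref{lem-remove} gives \eqref{eq-trunc}.

\step{Step 2: the limit $N\to\infty$.}
Fix $n$, $h$ and $\sigma>0$. On $H_n$, the product of a polynomial with $e^{-\frac\sigma2\langle y,Qy\rangle+\langle h,y\rangle}$ is bounded and continuous, and it converges uniformly as $N\to\infty$. So the tilted covariances converge along the subsequence that defines $\mu^*$. Hence $\kappa_n\le\bar\kappa/(1-\delta)$ on $(0,\bar\sigma]$ for $n\ge n_0$. This proves \eqref{eq-dom} and shows that $\limsup_n\kappa_n\le\bar\kappa$.

\step{Step 3: the terminal time.}
For all $t<1$,
\begin{equation}\label{eq-unif}
\alpha_t\exp\Big(\frac12\int_0^{\sigma_t}\bar\kappa\Big)\le C\alpha_t\sqrt{1+\sigma_t}=C\sqrt{\alpha_t^2+\beta_t^2}\le C\sqrt2.
\end{equation}
Theorem~\ref{thm-wp}(iii) thus gives the bound in \eqref{eq-lipflow} at rational $t<1$. It extends to $[0,1]$ by the continuity of the paths in $H$ and the lower semicontinuity of $\|\cdot\|_V$.

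On the lattice, \eqref{eq-jac}, \eqref{eq-main} and \eqref{eq-unif} show in the same way that $\Law(I_t)$ is the image of the noise under a map with $\Lip_V\le C$. The Gaussian log-Sobolev inequality then gives \eqref{eq-lsi} for $\Law(I_t)$, uniformly in $t<1$ and $N$. Let $t\to1$ and then $N\to\infty$. \qed

\section{Proofs for Inadmissible Noise and for Schedules}\label{app-lower}

In this appendix constants may depend on $\tau_0$. Integration by parts under $\mu_N^*$ gives
\[
(\ell S_0)(0)+(\nu+a_N)S_0(0)+g\bE\phi_0^4=N^d.
\]
The first term is nonnegative, $|a_N|\le CN$, and $\bE\phi_0^4\ge S_0(0)^2$. So $S_0(0)\le CN^2$. With \eqref{eq-CR} and \eqref{eq-apriori}, this gives
\begin{equation}\label{eq-spec}
\min_k\hat S_0(k)\ge cN^{-2},\qquad cN^{-2}\le\lambda^\star\le\chi_*.
\end{equation}

\begin{lemma}\label{lem-blow}
Let $d\in\{2,3\}$ and $2-\frac d2\le s_0\le1$. Put $\Omega_N=\log N$ if $s_0=2-\frac d2$, and $\Omega_N=N^{2s_0+d-4}$ otherwise. There are $\sigma_*,c>0$ such that, for all large $N$, every schedule or $\varepsilon$-schedule that reaches $2\sigma_*$, and every norm,
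\[
\int_{\{t:\ \sigma_*\le\sigma_t\le2\sigma_*\}}\Lip(b_t^N)\,\rd t\ge c\,\Omega_N.
\]
Unless $(d,s_0)=(3,\frac12)$, any $\sigma_*>0$ can be used.
\end{lemma}

\begin{proof}
Let $S=S_{\sigma Q}$. By \eqref{eq-CR} at $k=0$, we have $3gS(0)\ge-a_N-\nu-\sigma$. By \eqref{eq-IR}, we have $S(0)\le\chi_{\sigma Q}+\sum_{k\ne0}(\ell+\sigma q)^{-1}$. Also $R_1(0)\ge\sum_{k\ne0}\ell^{-1}-C$. These three bounds and \eqref{eq-green} give
\[
\chi_{\sigma Q}\ge\sum_{k\ne0}\frac{\sigma q}{\ell(\ell+\sigma q)}-C(\log N)^{d-2}-C\sigma.
\]
The sum increases with $\sigma$. For $k\ne0$ we have $q\asymp|k|^{2s_0}$ and $q\le C\ell$, so the sum is at least $c\frac\sigma{1+\sigma}\Omega_N$. This dominates the other terms for large $N$, unless $(d,s_0)=(3,\frac12)$. In that case the terms with $|k|\ge C\sigma$ are each at least $c\sigma|k|^{-3}$. Their sum is at least $c\sigma\log N-C(\sigma)$ with $c$ independent of $\sigma$, and we choose $\sigma_*$ large. In all cases $\chi_{\sigma Q}\ge c\,\Omega_N$ on $[\sigma_*,2\sigma_*]$ for large $N$.

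By \eqref{eq-jac}, the operator $\nabla b_t^N(0)$ has eigenvalues $\dot\alpha_t/\alpha_t+\frac12\dot\sigma_tQ(k)\hat S(k)$. At $k=0$ we have $Q\hat S=\chi_{\sigma_tQ}$. At $|k|=1$ we have $Q\hat S\le C$ by \eqref{eq-IR}. So one of these two eigenvalues has modulus at least $\frac14\dot\sigma_t(\chi_{\sigma_tQ}-C)$. Every operator norm dominates the spectral radius, and integrating in $t$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-threshold}(ii)}
If $s_0\le1$, apply Lemma~\ref{lem-blow} and choose $\delta$ with $\sigma_{1-\delta}\ge2\sigma_*$.

If $s_0>1$, let $L=\sup_{0<t\le1/2}\Lip_V(b^N_t)$, which we may assume finite. Then $\Law(I_{1/2})$ is the image of the noise under a map with $\Lip_V\le e^{L/2}$. The Gaussian Poincar\'e inequality gives
\[
\beta_{1/2}^2C_1\preceq\Cov(I_{1/2})\preceq e^LC_0.
\]
At $|k|\asymp N$, the bound \eqref{eq-spec} yields $e^L\ge cN^{2s_0-2}$, which diverges. \qed

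\subsection{Proof of Theorem~\ref{thm-schedule}}
The bound on $\lambda^\star$ is in \eqref{eq-spec}. For the schedule \eqref{eq-schedule}, formula \eqref{eq-jac} becomes
\[
\nabla b_t^N=\frac{\dot\sigma_t}2\Big(AQ-\frac1{1+\sigma_t}\Big).
\]
Both terms in the bracket are self-adjoint on $V$ with spectrum in $[0,\bar\kappa(\sigma_t)]$. Hence
\[
\Lip_V(b^N_t)\le\frac{\dot\sigma_t}2\bar\kappa(\sigma_t)=\frac12\int_0^{\sigma_1}\bar\kappa\le\frac12\log\Big(1+\frac1{\varepsilon\lambda^\star}\Big)+C.
\]
Since $\varepsilon\lambda^\star\le\chi_*$, this gives the upper bound in (i).

For the lower bound, fix $N$ and $\sigma>0$. The function $h\mapsto\log\int e^{h\bar\phi}\rd\rho_{\sigma Q,0}$ on $\bR$ is even and convex. It is $O(|h|^{4/3})$ at infinity, because of the quartic potential. Its second derivative is the posterior variance of $\bar\phi$, which therefore has infimum $0$. Now $\|\mathbf 1\|_V=1$ and
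\[
\langle\mathbf 1,\nabla b^N_t\,\mathbf 1\rangle_V=\frac{\dot\alpha_t}{\alpha_t}+\frac{\dot\sigma_t}2\Var(\bar\phi).
\]
So $\Lip_V(b^N_t)\ge|\dot\alpha_t/\alpha_t|$. Every $\varepsilon$-schedule has $\alpha_1=\beta_1/\sqrt{\sigma_1}\le\sqrt{\varepsilon\lambda^\star}$. Integrating in $t$ gives the lower bound.

For (ii), every $\varepsilon$-schedule has $\sigma_1\ge1/\chi_*$. Apply Lemma~\ref{lem-blow} with $\sigma_*=1/(2\chi_*)$. \qed

\end{document}
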